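# Minimax Optimality of Variational Estimators via Convex Ordering of Random Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that variational estimators of $f$-divergences are minimax optimal, up to logarithms, for the population value of their objective. This holds over all pairs of distributions, for every $f$, every class of critics and every regulariser. It follows from a theorem about all functionals that are suprema of expectations: any polynomial rate slower than the parametric one that some estimator attains with $n$ samples is attained by the plug-in estimator with $n\ln n$ samples. The logarithm is sharp and convexity cannot be dropped. We derive minimax rates for general critic classes, and show that the least training error of any learning problem converges almost as fast as the best learner.

## 1. Introduction

A common way to estimate an $f$-divergence is to write it as a supremum over functions, called critics, and to solve the resulting problem on the empirical distributions (Nguyen et al., 2010). Ruderman et al. (2012) tightened the underlying representation and obtained an estimator for each $f$ and each convex regulariser. The same scheme is now used with neural, Lipschitz and kernel critics (Belghazi et al., 2018; Birrell et al., 2022; Glaser et al., 2021). A richer class of critics gives a tighter bound on the divergence, but it also overfits more. We ask whether this overfitting is a defect of the method, which a better estimator of the same bound could remove.

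For particular functionals the answer is known. Entropy, power sums and $L^1$ distance have estimators that do with $n$ samples what the plug-in estimator does with $n\ln n$, and no more (Valiant & Valiant, 2011; Jiao et al., 2015; 2018; Wu & Yang, 2016). There are nearly matching lower bounds for Wasserstein distances (Niles-Weed & Rigollet, 2022) and for Besov integral probability metrics (Liang, 2019). These proofs use the geometry of the functional or its invariance under relabelling, as does the theory of symmetric properties in (Valiant, 2011). The only comparison we know for arbitrary suprema of expectations is that of Shalev-Shwartz et al. (2010), and it loses a polynomial factor.

We show that having a variational representation is by itself enough to make the plug-in estimator nearly optimal. The main theorems are stated in the rest of this section and proved in section 2. Section 3 applies them to divergence estimation and to learning, and examines their sharpness.

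### 1.1. Suprema of Expectations

Let $f:[0,\infty)\to\mathbb R$ be convex and lower semi-continuous with $f(1)=0$, and let $f^\star$ be its convex dual. For bounded $\phi$, the restricted dual of Ruderman et al. (2012) is

$$(\mathbb I^R_{f,Q})^\star(\phi):=\sup_{r\ge0,\ \mathbb E_Q r=1}\mathbb E_Q[\phi r-f(r)]=\inf_{c\in\mathbb R}\{c+\mathbb E_Q f^\star(\phi-c)\}.\tag{1}$$

For the second equality see (Ben-Tal & Teboulle, 2007; Agrawal & Horel, 2021). A class $\mathcal F$ of bounded critics on $X$ and a regulariser $\Omega:\mathcal F\to[0,\infty)$ define the lower bound

$$E(P,Q):=\sup_{\phi\in\mathcal F}\left\{\mathbb E_P\phi-(\mathbb I^R_{f,Q})^\star(\phi)-\Omega(\phi)\right\}\tag{2}$$

on the divergence. The variational estimator is $E(P_m,Q_m)$, where $P_m$ and $Q_m$ are the empirical measures of $m$ independent draws each.

We work more generally. A *model* is a convex set $\mathcal P$ of distributions on a measurable space $Z$ that contains all point masses. The set of all distributions is one example. We call a bounded functional $F:\mathcal P\to\mathbb R$ *variational* if

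$$F(P)=\sup_{g\in\mathcal G}\mathbb E_P\,g\tag{3}$$

for a family $\mathcal G$ of measurable functions $Z\to[-\infty,\infty)$, each bounded above. For measurability, we assume throughout that the suprema in (2) and (3) can be taken over fixed countable families.

We need two consequences of (3). The functional $F$ is convex, and $\mathbb EF(P_m)\ge F(P)$.

### 1.2. Optimality of Variational Estimators

Define the error of the plug-in estimator and the minimax risk by

$$e_m(P):=\mathbb E|F(P_m)-F(P)|,\qquad R_n:=\inf_{\hat F}\sup_{P\in\mathcal P}\mathbb E|\hat F(z_1,\dots,z_n)-F(P)|.$$

The infimum is over all estimators, possibly randomised. Write $\ell(n):=n\ln(en)$.

**Theorem 1.** *There is an absolute constant $C$ such that, for every variational functional on every model, every $P\in\mathcal P$, every $m\ge1$ and every $0\le a<1/2$,*

$$e_m(P)\le\frac{C}{(1-2a)^2}\ \max_{n\ge1:\ \ell(n)\le m}\left(\frac{\ell(n)}{m}\right)^{a}R_n.\tag{4}$$

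*For $a=1/2$ the same holds with $C\ln^2(em)$ in place of $C/(1-2a)^2$.*

In particular, for $a<1/2$ we have the following implications.

| If some estimator has risk of order | then the plug-in estimator has risk at most of order |
|---|---|
| $(n\ln n)^{-a}$ | $m^{-a}$ |
| $n^{-a}$ | $(m/\ln m)^{-a}$ |
| $n^{-1/2}$ | $m^{-1/2}\ln^{5/2}m$ |

By the usual two-point argument, a non-constant functional cannot be estimated faster than $n^{-1/2}$. So no method improves the exponent of the plug-in rate for any variational functional. Since $C$ is absolute, (4) also applies when the dimension, the critic class or the regulariser varies with $m$.

Our second theorem turns the plug-in rate into a minimax lower bound at every sample size.

**Theorem 2.** *Let $F$ be variational and $0<a<1/2$. Suppose that $\sup_{P\in\mathcal P_0}e_m(P)\asymp m^{-a}$ as $m\to\infty$ for some $\mathcal P_0\subseteq\mathcal P$. Then there is $c>0$ such that $R_n\ge c\,\ell(n)^{-a}$ for all $n$.*

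The idea behind both theorems is as follows. Compare the empirical measure $P_m$ with the mixture $\frac12P+\frac12P_{m/4}$, treating each as a population. Samples from the two repeat points at the same rate. After a small correction to each, about $m/\ln m$ samples cannot distinguish them, so $F$ takes nearly the same average value on both. By convexity, the bias at the mixture is at most half the bias at $P_{m/4}$. Roughly, then,

$$\mathrm{bias}(m)\le2R_{m/\ln m}+\tfrac12\,\mathrm{bias}(m/4).$$

Without its first term, this recursion forces decay like $m^{-1/2}$. Any slower decay must therefore come from the minimax risk.

Matching moments to make samples indistinguishable is a known technique (Lepski et al., 1999; Raskhodnikova et al., 2009; Valiant, 2011; Wu & Yang, 2016), and Lemma 4 below adapts it. In that literature the functional is then evaluated under the two priors. Here it is never evaluated. Instead, convexity compares both priors with the plug-in estimator at other sample sizes. The form of (4) follows the inverse theorems of approximation theory (DeVore & Lorentz, 1993).

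## 2. Lower Bounds using Random Measures

Fix $P\in\mathcal P$ and put $D:=\sup F-\inf F$. We first note that

$$D\le6R_1.\tag{5}$$

Indeed, let $M$ be the midpoint of $P',P''\in\mathcal P$, and let $\hat F$ be a one-sample estimator with maximal risk $R$. Since $P'\le2M$,

$$|F(P')-F(M)|\le\mathbb E_{P'}|\hat F-F(P')|+2\,\mathbb E_M|\hat F-F(M)|\le3R.$$

The same holds for $P''$, which gives (5).

Let $G(P'):=(F(P')-F(P))_+$. This function is convex, takes values in $[0,D]$ and vanishes at $P$. Extend it to non-negative multiples $\Lambda$ of members of $\mathcal P$ by

$$G(\Lambda):=|\Lambda|\,G(\Lambda/|\Lambda|),\qquad G(0):=0,$$

where $|\Lambda|$ is the total mass. The extension is positively homogeneous and subadditive, and hence convex.

A Poisson process with intensity $tP$ is the sum of the point masses at $N$ independent draws from $P$, where $N\sim\mathrm{Poi}(t)$. For such a process $\Pi$ and $t>0$, define

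$$\beta(t):=\mathbb E\,G(\Pi/t)=\mathbb E\left[\tfrac Nt\,G(P_N)\right]=\mathbb E\,G(P_{N+1}).\tag{6}$$

The last equality is the size-biasing identity for the Poisson law.

The measure $P_{k+1}$ is the average of its leave-one-out versions, so $\mathbb EG(P_k)$ is non-increasing in $k$. Markov's inequality gives $\Pr(\mathrm{Poi}(m/2)+1\le m)\ge1/2$. Together with $\mathbb EF(P_m)\ge F(P)$, these facts yield

$$e_m(P)\le2\,\mathbb EG(P_m)\le4\beta(m/2).\tag{7}$$

It therefore suffices to bound $\beta$.

### 2.1. Matching Moments

We first perturb $\frac12(\delta_0+\delta_2)$ and $\delta_1$ so that many of their moments agree.

**Lemma 3.** *Let $K\ge10$ and let $L\ge2$ be an integer. There are finitely supported distributions $\nu_0$ on $\{0\}\cup[2,KL^2]$ and $\nu_1$ on $[1,KL^2]$ whose first $L$ moments agree, whose mean is at most $8$, and which satisfy*

$$\sum_{x>0}\nu_0(x)^{1-a}x^a\le2^{2a-1}+\frac{17}{\sqrt K}\qquad\text{for all }a\in[0,1/2].\tag{8}$$

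*Proof.* Let $U:=\{2\}\cup\{j^2:1\le j\le L\}$, so that $\sum_{u\in U}u^{-1}\le2.15$ and $\sum_{u\in U}u^{-2}\le1.34$. Put

$$\omega(x):=\prod_{u\in U}\left(1-\frac{x}{Ku}\right),\qquad W(x):=x(x-1)(x-2)\,\omega(x).$$

The roots of $W$ are simple. Give each root $x$ the weight $c_x:=1/W'(x)$. By Lagrange interpolation, $\sum_xc_xp(x)=0$ for every polynomial $p$ of degree at most $\deg W-2=L+2$.

Since $1\ge\omega(1)\ge\omega(2)\ge1-5/K$, the first three weights satisfy

$$c_0=\frac12,\qquad c_1=-\frac1{\omega(1)}\le-1,\qquad0<c_2=\frac1{2\omega(2)}\le\frac12\left(1+\frac{10}K\right).$$

The remaining weights satisfy

$$|c_{Ku}|=\frac1{(Ku-1)(Ku-2)\,\pi_u},\qquad\pi_u:=\prod_{v\in U\setminus\{u\}}\left|1-\frac uv\right|.$$

Factoring $i^2-j^2$ gives

$$\prod_{1\le i\le L,\ i\ne j}\left|1-\frac{j^2}{i^2}\right|=\frac{(L-j)!\,(L+j)!}{2\,(L!)^2}\ge\frac12.\tag{9}$$

As $|1-j^2/2|\ge j^2/4$, it follows that $\pi_{j^2}\ge j^2/8$. Also $\pi_2\ge\frac12(1-2\sum_{i\ge3}i^{-2})\ge1/10$. Thus $\pi_u\ge u/20$ for all $u\in U$, and

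$$|c_{Ku}|\le\frac{40}{K^2u^3}.$$

The positive and negative parts of $(c_x)$ have the same total mass, which is at least $1$. Normalise them to obtain $\nu_0$ and $\nu_1$ respectively. Their supports and moments are as claimed, and their mean is at most $1+10/K+(40/K)\sum_uu^{-2}\le8$.

In (8), the point $x=2$ contributes at most $2^{2a-1}+10/K$. For $w\le1\le x$ we have $w^{1-a}x^a\le\sqrt{wx}$. So the other points contribute at most $\sqrt{40/K}\sum_uu^{-1}\le13.6/\sqrt K$. Since $10/K\le3.2/\sqrt K$, this proves (8). $\square$

Next we turn a finitely supported distribution $\nu$ on $[0,\infty)$ into a random measure on $Z$. For $t>0$ let

$$\Lambda_\nu:=\nu(0)P+\sum_{x>0}\frac xt\,\Pi_x,\tag{10}$$

where the $\Pi_x$ are independent Poisson processes with intensities $(\nu(x)t/x)P$. Sums over $x$ always run over the support. On average, mass $\nu(x)$ is carried by atoms of size $x/t$, so $\mathbb E|\Lambda_\nu|=1$. If $\Lambda_\nu\neq0$, its normalisation lies in $\mathcal P$.

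**Lemma 4.** *Let $n\ge1$, $L=\lceil3\ln(en)\rceil$, $K\ge10$ and $t\ge120K\ell(n)$. Let $\nu_0,\nu_1$ be finitely supported distributions on $[0,KL^2]$ whose first $L$ moments agree and whose mean is at most $KL$. Then*

$$|\mathbb EG(\Lambda_{\nu_0})-\mathbb EG(\Lambda_{\nu_1})|\le2R_n+6D/n.$$

*Proof.* Put $\tau:=2n/t$. Since $L\le4\ln(en)$, we have $\tau KL\le1/15$. Let $\nu$ be either distribution. Given $\Lambda=\Lambda_\nu$, draw $N\sim\mathrm{Poi}(2n|\Lambda|)$ and then $N$ independent points from $\Lambda/|\Lambda|$.

We first find the unconditional law of this sample. Each point of $\Pi_x$ is copied an independent $\mathrm{Poi}(\tau x)$ number of times. The term $\nu(0)P$ supplies a Poisson process of single points with intensity $2n\nu(0)P$. By the marking theorem, the points supplied exactly $k$ times, for $k=1,2,\dots$, form independent Poisson processes with intensities $\lambda_k(\nu)P$, where

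$$\lambda_k(\nu)=2n\int e^{-\tau x}\frac{(\tau x)^{k-1}}{k!}\,d\nu(x).$$

Here $0^0=1$, and points are counted separately even if their locations coincide. The sample lists all the copies in uniformly random order. In particular,

$$\mathbb EN=\sum_kk\lambda_k=2n,\qquad\operatorname{Var}N=\sum_kk^2\lambda_k=2n\left(1+\tau\int x\,d\nu\right)\le4n.\tag{11}$$

Now expand $e^{-\tau x}$ in $\lambda_k(\nu_0)-\lambda_k(\nu_1)$. All terms of degree $d\le L$ in $x$ cancel. On the supports we have $\tau x\le L/15$, so

$$\sum_k|\lambda_k(\nu_0)-\lambda_k(\nu_1)|\le2n\sum_{d>L}\left(\frac L{15}\right)^d\frac{2^{d+1}}{(d+1)!}\le2n\sum_{d>L}\left(\frac{2e}{15}\right)^d\le2ne^{-L}\le n^{-2}.$$

Poisson variables with means $\lambda$ and $\lambda'$ can be coupled to differ with probability at most $|\lambda-\lambda'|$. Hence the two samples can be coupled to differ with probability at most $n^{-2}$.

Let $\hat F$ be an $n$-sample estimator with maximal risk $R$. Then $\hat G:=\min\{D,(\hat F-F(P))_+\}$ estimates $G$ on $\mathcal P$ with risk at most $R$. If $N\ge n$, apply it to the first $n$ points and set $T:=\frac N{2n}\hat G$. Otherwise set $T:=0$. Given $\Lambda$, the points are independent of $N$, and $N/2n$ has mean $|\Lambda|$. Therefore

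$$\big|\mathbb E[T\mid\Lambda]-G(\Lambda)\big|\le|\Lambda|R+\tfrac D2\Pr(N<n\mid\Lambda).$$

By (11) and Chebyshev's inequality, $|\mathbb ET-\mathbb EG(\Lambda)|\le R+2D/n$.

Finally, $T\ge0$ and $\mathbb ET^2\le2D^2$ under both laws. By the coupling and the Cauchy–Schwarz inequality, the two values of $\mathbb ET$ differ by at most $\sqrt2D/n$. Adding the three errors and letting $R$ decrease to $R_n$ completes the proof. $\square$

### 2.2. A Recursion for the Bias

Convexity now enters twice, once for each random measure.

**Lemma 5.** *Let $n,L,K,t$ be as in Lemma 4, and let $\nu_0,\nu_1$ be given by Lemma 3. Then*

$$\beta(t)\le2R_n+\frac{6D}n+\sum_{x>0}\nu_0(x)\,\beta\!\left(\frac{\nu_0(x)\,t}{x}\right).\tag{12}$$

*Every argument of $\beta$ on the right is at most $t/2$.*

*Proof.* Let $\Pi$ be a Poisson process with intensity $tP$. Independently for each of its points, draw $x\sim\nu_1$, keep the point with probability $1/x$, and give it mass $x/t$ if it is kept. This is possible because $\nu_1$ is supported on $[1,\infty)$. The resulting measure has the law of $\Lambda_{\nu_1}$. Given $\Pi$, it takes finitely many values and has mean $\Pi/t$. Jensen's inequality gives

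$$\beta(t)\le\mathbb EG(\Lambda_{\nu_1}).$$

For $\nu_0$, put $t_x:=\nu_0(x)t/x$, which is at most $t/2$ because $x\ge2$. The term indexed by $x$ in (10) equals $\nu_0(x)\Pi_x/t_x$, and $\Pi_x$ has intensity $t_xP$. Subadditivity, homogeneity and $G(P)=0$ give

$$\mathbb EG(\Lambda_{\nu_0})\le\sum_{x>0}\nu_0(x)\beta(t_x).$$

Lemma 4 joins the two inequalities. $\square$

*Proof of Theorem 1.* Let $\delta:=1-2a\in(0,1]$ and $K:=(68/\delta)^2$. Since $2^{-\delta}\le1-\delta/2$, the right side of (8) is at most $1-\delta/4$. Define

$$A:=\max_{\ell(n)\le m}\ell(n)^aR_n,\qquad B:=\sup_{0<t\le m}t^a\beta(t).$$

Then $B\le Dm^a<\infty$. Also $D\le6A$, by (5) and $\ell(1)=1$.

If $t<120K$, then $t^a\beta(t)\le6\sqrt{120K}\,A$.

If $120K\le t\le m$, let $n$ be the largest integer with $120K\ell(n)\le t$. As $\ell(n+1)\le4\ell(n)$, we have $t\le480K\ell(n)$. Multiply (12) by $t^a$, and use (8) and $\ell(n)^a\le n$, to get

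$$t^a\beta(t)\le\sqrt{480K}\,(2A+6D)+B\sum_{x>0}\nu_0(x)^{1-a}x^a\le38\sqrt{480K}\,A+\left(1-\frac\delta4\right)B.$$

The final bound covers both cases. Taking the supremum over $t$ gives $B\le152\sqrt{480K}\,A/\delta$, which is an absolute constant times $A/\delta^2$. By (7), $e_m(P)\le4\sqrt2\,m^{-a}B$. This proves (4).

For the case $a=1/2$, apply (4) with $\delta=1/\ln(em)$ and note that $(m/\ell(n))^{\delta/2}\le\sqrt e$. $\square$

*Proof of Theorem 2.* Choose $A$ such that $e_k(P)\le Ak^{-a}$ for all $k\geq 1$ and $P\in\mathcal P_0$. For such $P$, equation (6) and Jensen's inequality give

$$\beta(t)\le A\left(\mathbb E\frac1{N+1}\right)^a\le At^{-a}.\tag{13}$$

Fix $b\in(a,1/2)$ and $K:=(68/(1-2b))^2$. Given $n$, put $t_0:=120K\ell(n)$ and $r:=2R_n+6D/n$. We claim that

$$\beta(t)\le4r+A\,t_0^{\,b-a}\,t^{-b}\qquad\text{for all }t>0.$$

For $t<t_0$ this follows from (13). The sum in (8) is at most $3/4$ at exponent $0$ and at most $1$ at exponent $b$. So (12) extends the claim from $t<2^jt_0$ to $t<2^{j+1}t_0$, and the claim follows by induction.

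By (7), every $P\in\mathcal P_0$ therefore satisfies

$$e_m(P)\le16r+6A\,(t_0/m)^{b-a}\,m^{-a}.$$

By assumption there is $A'>0$ such that the supremum of the left side is at least $A'm^{-a}$ for all large $m$. Take $m=\lceil St_0\rceil$, with a constant $S$ large enough that this lower bound applies and $6AS^{a-b}\le A'/2$. Then $r\ge A'm^{-a}/32$. Since $D/n=o(\ell(n)^{-a})$, the theorem follows for large $n$. It follows for all $n$ because $R_n$ is non-increasing. $\square$

## 3. Applications

### 3.1. Divergence Estimation

**Corollary 6.** *Take any $f$, $\mathcal F$ and $\Omega$ for which $E$ in (2) is bounded. Let $e_m(P,Q):=\mathbb E|E(P_m,Q_m)-E(P,Q)|$, and let $R_n$ be the minimax risk for $E$ over all pairs, given $n$ draws from each distribution. Then Theorems 1 and 2 hold for these quantities, with a larger absolute constant.*

*Proof.* For a distribution $\mu$ on $X\times X$ with marginals $\mu_1,\mu_2$, let $F(\mu):=E(\mu_1,\mu_2)$. By (1), $F$ has the form (3) with

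$$g(x,y)=\phi(x)-c-f^\star(\phi(y)-c)-\Omega(\phi).$$

Each $g$ is bounded above because $f^\star(s)\ge s$. At $\mu=P\times Q$ the plug-in error of $F$ is $e_m(P,Q)$.

Let $R'_k$ be the minimax risk of $F$. For $k\ge2$, splitting $k$ draws from $\mu$ gives independent samples of size $\lfloor k/2\rfloor$ from the two marginals. Hence $R'_k\le R_{\lfloor k/2\rfloor}$, and $\ell(k)\le7\ell(\lfloor k/2\rfloor)$. The argument for (5), with the factor $2$ replaced by $4$, gives $R'_1\le D\le10R_1$. Substituting these bounds into the two theorems proves the result. $\square$

The proof also applies to the representation of Nguyen et al. (2010), to every bounded integral probability metric, and to every bounded transport cost in its dual form. For example, the plug-in rate for $W_1$ on $[0,1]^d$ with $d\ge3$ is $m^{-1/d}$. Theorem 2 then returns the $(n\ln n)^{-1/d}$ lower bound of Niles-Weed & Rigollet (2022), with no further construction.

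The next corollary assumes no geometry on $X$. Recall that $\mathcal F$ *$\gamma$-shatters* $x_1,\dots,x_k$ if there are levels $s_i$ such that each sign vector $\sigma$ admits a $\phi\in\mathcal F$ with $\sigma_i(\phi(x_i)-s_i)\ge\gamma$ for all $i$. Let $v(\gamma)$ be the largest such $k$.

**Corollary 7.** *Let $\mathcal F=-\mathcal F$ be a convex class of critics bounded by $1$, with $v(\gamma)\asymp\gamma^{-p}$ as $\gamma\to0$ for some $p>2$. Then the minimax risk for*

$$E(P,Q)=\sup_{\phi\in\mathcal F}\{\mathbb E_P\phi-\ln\mathbb E_Qe^\phi\}$$

*satisfies $c\,\ell(n)^{-1/p}\le R_n\le c'n^{-1/p}$ for some $c,c'>0$. The variational estimator attains the upper bound.*

*Proof.* We use the following theorem of Rudelson & Vershynin (2006). If $v(b\gamma)\le v(\gamma)/2$ for some $b>2$ and all $\gamma$, then the uniform $L^2$ entropy of $\mathcal F$ at scale $\gamma$ is at most $c_1v(c_2\gamma)$ for constants $c_1,c_2>0$. Its hypothesis holds here for large $b$, so the entropy is $O(\gamma^{-p})$. Dudley's entropy bound and the contraction inequality then give $e_m(P,Q)=O(m^{-1/p})$, uniformly in $P$ and $Q$.

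Conversely, for large $m$ some $m$ points are $\gamma$-shattered with $\gamma\asymp m^{-1/p}$. By convexity, the restriction of $\mathcal F$ to these points contains $s+[-\gamma,\gamma]^m$. By symmetry and convexity it also contains $[-\gamma,\gamma]^m$.

Let $P=Q$ be uniform on the points, so that $E(P,Q)=0$. The critic $\gamma\,\mathrm{sign}(P_m-Q_m)$ and Hoeffding's lemma give

$$E(P_m,Q_m)\ge\gamma\|P_m-Q_m\|_1-\gamma^2/2.$$

Also $\mathbb E\|P_m-Q_m\|_1\ge(1-1/m)^m\ge1/4$. Hence $\sup_{P,Q}e_m(P,Q)\asymp m^{-1/p}$, and Corollary 6 applies. $\square$

### 3.2. Connections with Learnability

Up to sign, (3) is the best risk in a general learning problem, and $F(P_m)$ is the least training error. Such a problem can be learnable even when uniform convergence fails and empirical risk minimisers do not generalise.

The main converse lemma of Shalev-Shwartz et al. (2010) shows that learnability still forces the least training error to converge. For a learning rate $\varepsilon(n)$, their bound is of order $\varepsilon(n)+n^2/m+m^{-1/2}$. This turns the rate $n^{-a}$ into $m^{-a/(2+a)}$. Theorem 1 removes the loss in the exponent.

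**Corollary 8.** *Let the functions in $\mathcal G$ take values in $[0,1]$. Suppose some algorithm selects $\hat g\in\mathcal G$ from $n$ samples with $F(P)-\mathbb E[\mathbb E_P\hat g]=O(n^{-a})$, uniformly over all $P$. Then $\sup_Pe_m(P)$ is $O((m/\ln m)^{-a})$ if $0<a<1/2$, and $O(m^{-1/2}\ln^{5/2}m)$ if $a=1/2$.*

*Proof.* Select $\hat g$ on half the sample and average it over the other half. This shows that $R_n=O(n^{-a})$. Now apply Theorem 1. $\square$

### 3.3. Discussion

**The logarithm is sharp.** On a countable alphabet let $F(P)=\sum_zP(z)^{1+a}$, with $0<a<1/2$. This functional is variational, because

$$p^{1+a}=\sup_{s\ge0}\{(1+a)s^ap-as^{1+a}\}.$$

Jiao et al. (2015) show that its minimax root mean squared error is of order $(n\ln n)^{-a}$, and that of the plug-in estimator is of order $m^{-a}$. The absolute error of the plug-in estimator has the same order, since $F(P_m)\ge m^{-a}$ while $F(P)$ can be arbitrarily small. So Theorem 2 is attained for every $a$. Applying Theorem 1 with a larger exponent shows that $\ell$ cannot be replaced there by a function of smaller order.

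**Convexity is needed.** On $[0,1]$, let $s(P):=\sum_zP(\{z\})^2$ and $F:=s^{1/4}$. This functional is bounded and quasi-convex. Its plug-in error at a non-atomic $P$ is $m^{-1/4}$.

Let $V$ be the fraction of equal pairs among $n\ge2$ draws. Then $\mathbb EV=s$ and $\operatorname{Var}V\le4s^{3/2}/n+4s/n^2$. If $s\le n^{-2}$, then $\mathbb E|V^{1/4}-s^{1/4}|\le2s^{1/4}\le2n^{-1/2}$. Otherwise this error is at most $s^{-3/4}\sqrt{\operatorname{Var}V}\le4n^{-1/2}$. So $R_n\le4n^{-1/2}$, and the plug-in estimator achieves only half the optimal exponent.

**Lipschitz functionals.** Continuity can replace convexity at the price of an additive term. After rescaling, the next result covers the mutual information objective of Belghazi et al. (2018) with bounded critics, which need not be convex in the joint distribution.

**Proposition 9.** *Let $F$ be any measurable functional on a model that is $1$-Lipschitz in total variation. Then, for an absolute constant $C$ and all $P$, $m$ and $n$,*

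$$e_m(P)\le4R_n+C\left(\frac1n+\frac{\ell(n)}m\right).$$

*Proof.* Now put $G:=|F-F(P)|$ and extend it as before. Here $D\le1$. Neither (6) nor Lemma 4 used convexity, so both remain valid, with the absolute value replacing the positive part in $\hat G$. The Lipschitz condition gives $|G(\Lambda+J)-G(\Lambda)|\le2|J|$.

Let $K:=m/(120\ell(n))$. We may assume $K\ge14$, since otherwise the bound is trivial. With $L$ as in Lemma 4, repeat the construction of Lemma 3 using

$$W(x)=x(x-1)\prod_{j=1}^L\left(1-\frac{x}{Kj^2}\right).$$

Then $c_0=-1$ and $c_1\ge1$, and (9) gives $|c_{Kj^2}|\le4/(Kj^2)$. Normalise the negative and positive parts to obtain $\nu_0$ and $\nu_1$. Their first $L$ moments agree and their mean is at most $4L$. Both $\nu_0(0)$ and $w:=\nu_1(1)$ are at least $1-7/K\ge1/2$.

Apply Lemma 4 with $t=m$. In each random measure, discard the terms indexed by the points $Kj^2$, which have expected mass at most $7/K$. This gives

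$$w\beta(wm)\le2R_n+6/n+28/K.$$

Nested empirical measures $P_k$ and $P_m$ are within $|k-m|/m$ in total variation. By (6), therefore, $e_m(P)\le\beta(wm)+7/K+2m^{-1/2}$. Since $2m^{-1/2}\le1/n+n/m$, the result follows. $\square$

## 4. Summary and Discussion

We have shown that a variational representation determines the minimax rate of a functional up to logarithms: it is the rate at which the empirical optimum converges. For divergence estimation, the overfitting of a critic class is thus a cost that every distribution-free estimator of the same bound must pay. To prove a minimax lower bound, it is enough to analyse the plug-in estimator.

The results concern the bound $E(P,Q)$, and leave aside the gap between that bound and the divergence. They also need a convex model that contains the point masses. Smoothness assumptions on the densities or on their ratio lead to different problems (Berrett & Samworth, 2023; Bach, 2026; Holzmann & Meister, 2026).

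Two questions remain open. We do not know the best power of the logarithm in Theorem 1 at $a=1/2$. We also do not know which variational functionals admit the gain from $n$ to $n\ln n$ that the theorems allow.
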